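# Exact Minimax Regression under a Covariance Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online regression with bounded labels, in which an adversary picks the covariates, the labels and the stopping time. The learner is told only a matrix $\Sigma$ that limits the total size of the covariates. The known exact solution of such a game treats the square loss with an unconstrained comparator, under further conditions on the design. We solve a budgeted game exactly for every comparator class, convex or not, and every comparator penalty.

A forward recursion charges each covariate $x$ between $1$ and $\pi/2$ times $xx^\top$ against $\Sigma$. Over all sequences of any length that respect this budget, the minimax regret for the normalized square and logistic losses is the logarithm of a Gaussian Shtarkov integral. Revealing the horizon and all covariates in advance does not lower this worst-case value, and no smaller charge preserves it for all classes. If the only constraint is that the Gram matrix is at most $\Sigma$, the formula is correct for every class within a factor $\sqrt{\pi/2}$, and this constant is sharp. For convex bodies, the strategy can be approximated with polynomially many convex programs per round. Among lower semicontinuous penalties of finite value, only quadratic ones admit a single strategy that is minimax for every $\Sigma$. The same recursion also solves the absolute and hinge loss games, whose value is a Gaussian width.

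## 1 Introduction

Regression becomes a game when the data come from an opponent. In round $t$, the adversary shows a vector $x_t\in\mathbb R^d$ and the learner answers with $\hat y_t\in\mathbb R$. The adversary then picks $y_t\in[-1,1]$, and the learner pays $\ell(\hat y_t,y_t)$. Except in Section 5.2, the loss is

$$\ell(a,y)=\kappa(a)-ay,\qquad\text{with}\quad \kappa(a)=a^2/2\quad\text{or}\quad\kappa(a)=\ln\cosh a .$$

These are the square and logistic losses in a common normalization. In the first case $(a-y)^2=2\ell(a,y)+y^2$. In the second, $\ln(1+e^{-2ay})=\ell(a,y)+\ln 2$ for $y=\pm1$.

The comparators are described by a *penalty*, which is any function $\psi:\mathbb R^d\to(-\infty,\infty]$ that is finite somewhere. Writing $x_1^t$ for $x_1,\dots,x_t$, define

$$L_t(\theta):=\psi(\theta)+\sum_{s=1}^t\ell(\theta^\top x_s,y_s),\qquad \mathcal R_T:=\sum_{t=1}^T\ell(\hat y_t,y_t)-\inf_\theta L_T(\theta).$$

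A *class* $\Theta\subseteq\mathbb R^d$ is identified with the penalty that is zero on $\Theta$ and infinite elsewhere. Examples include norm balls, sets of sparse vectors, and the standard basis, which gives prediction with expert advice.

A strategy maps $(x_1^t,y_1^{t-1})$ to $\hat y_t$. For a set $\mathcal X$ of finite covariate sequences, the minimax regret is

$$\operatorname{Val}(\mathcal X):=\inf_{\text{strategies}}\ \sup_{T}\ \sup_{x_1^T\in\mathcal X}\ \sup_{y_1^T}\ \mathcal R_T .$$

Since strategies are deterministic, this covers adaptive adversaries. When $\mathcal X$ is a single sequence, we obtain the fixed-design value $\operatorname{Val}(x_1^T)$.

Few regression games have been solved exactly. Bartlett et al. [2015] solved the fixed-design game with square loss and $\Theta=\mathbb R^d$, under a box condition on the design. Malek and Bartlett [2018] ran that solution forwards from one matrix, so that a covariate budget replaces the horizon, and added a continuation condition to control early stopping. Both arguments depend on the value function being quadratic, which fails for constrained comparators and for other losses. Malek and Bartlett asked which other games become solvable when their length is measured by a budget, and raised the possibility of adapting to the budget.

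**Our contributions** We give one budget rule that makes the game solvable for all penalties. The protocol is in Figure 1. The charge $c_t\in[1,\pi/2]$ depends only on $x_t$ and $\Sigma_{t-1}$, and it tends to $1$ as $x_t$ becomes small relative to $\Sigma_{t-1}$. We write $\mathcal A(\Sigma)$ for the set of affordable sequences.

> Given: a budget $\Sigma_0=\Sigma\succeq0$ and a penalty $\psi$.
> For $t=1,2,\dots$
> - The adversary stops, or shows an $x_t$ that is affordable from $\Sigma_{t-1}$.
> - The budget becomes $\Sigma_t=\Sigma_{t-1}-c_tx_tx_t^\top$.
> - The learner predicts $\hat y_t$, sees $y_t\in[-1,1]$, and pays $\ell(\hat y_t,y_t)$.
>
> Figure 1: The budgeted protocol

**Definition 1.** *A strategy is horizon-independent minimax over $\mathcal X$ if its worst-case regret over $\mathcal X$ equals $\sup_T\sup_{x_1^T\in\mathcal X}\operatorname{Val}(x_1^T)$.*

Such a strategy has the same worst case as the best learner who is told $T$ and every covariate. Our main result, Theorem 1, constructs one whenever the value is finite, and shows that

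$$\operatorname{Val}(\mathcal A(\Sigma))=\Gamma(\psi,\Sigma):=\ln\mathbb E\sup_\theta\exp\Big(\theta^\top Z_\Sigma-\tfrac12\theta^\top\Sigma\theta-\psi(\theta)\Big),\qquad Z_\Sigma\sim N(0,\Sigma).\tag{1}$$

The table lists some cases. Here $V_j$ is the $j$th intrinsic volume, and the first row uses Theorem 1.1 of Mourtada [2023]. Throughout, $\Phi$ and $\varphi$ are the standard normal distribution function and density.

| Comparators | $\Gamma$ |
|---|---|
| Convex body $\Theta$ | $\ln\sum_{j=0}^dV_j\big(\Sigma^{1/2}\Theta/\sqrt{2\pi}\big)$ |
| Box $\prod_i[-r_i,r_i]$, with $\Sigma=\operatorname{diag}(\lambda_i)$ | $\sum_i\ln\big(1+r_i\sqrt{2\lambda_i/\pi}\big)$ |
| Two points at $\Sigma$-distance $\Delta$ | $\ln\big(2\Phi(\Delta/2)\big)$ |
| Penalty $\lambda\theta^\top\theta/2$ | $\frac12\ln\det(I+\Sigma/\lambda)$ |

In the usual units, the value is $2B^2\,\Gamma(\Theta/B,\Sigma)$ for the loss $(\hat y-y)^2$ with $|y|\le B$. It is $\Gamma(\Theta/2,\Sigma)$ for the loss $\ln(1+e^{-y\hat y})$.

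We also show that the charges cannot be lowered (Theorem 2). For every class, (1) determines the value under a plain Gram matrix constraint within a factor $\sqrt{\pi/2}<1.26$ (Theorem 3). Finally, we identify the penalties for which exact adaptation to $\Sigma$ is possible (Theorem 6).

Our setting differs from that of Malek and Bartlett in two ways. First, optimality here concerns the supremum over all lengths, not each $T$ separately; Theorem 4 bounds the gap at finite horizons. Second, our budget is comparable to the Gram matrix, so the value for $\psi\equiv0$ is infinite unless $\Sigma=0$. For unconstrained regression, (1) instead characterizes all comparator-dependent guarantees: regret at most $\rho(\theta)$ against every $\theta$ is achievable over $\mathcal A(\Sigma)$ if and only if $\Gamma(\rho,\Sigma)\le0$.

**Outline** Section 2 proves a fixed-design lower bound. Section 3 defines the recursion and the strategy, and Section 4 proves optimality. Section 5 treats Gram matrix constraints, finite horizons and Lipschitz losses. Section 6 discusses computation and unknown budgets.

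**Related Work** Logarithmic regret with a ridge penalty is due to Vovk [2001] and Azoury and Warmuth [2001] for the square loss, and to Kakade and Ng [2004] for the logistic loss. Gaillard et al. [2019] showed that knowing the Gram matrix and the horizon gives the optimal leading term $dB^2\ln T$ for $\Theta=\mathbb R^d$. Qian et al. [2024] used design-dependent priors for sparse classes and other losses. With no information about scale, sublinear uniform regret is impossible for $d\ge2$ [Chen et al., 2026].

For general classes, Rakhlin and Sridharan [2014] bound the square-loss value by offset complexities, and Foster et al. [2015] give sufficient conditions for a comparator-dependent bound to be achievable. Liu et al. [2024] express the log-loss value exactly as a supremum of Shtarkov sums. These descriptions all involve a supremum over covariate trees, which (1) removes.

The right side of (1) is known as the minimax regret for coding a Gaussian vector [Shtarkov, 1987; Grünwald, 2007]. Mourtada [2023] identified it with the logarithm of the Wills functional and determined its order for every class. We show that it is also the exact value of games with bounded labels and adversarial covariates.

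Several of our tools have precedents. Replacing the future by noise is the random playout method of Rakhlin et al. [2012]. McMahan and Orabona [2014] dominate a random sign by a Gaussian of variance $\pi/2$. Abernethy et al. [2013] obtain a Gaussian limit for a hedging game with a variance budget and vanishing steps. The quantile argument in Lemma 4 is that of Lehmann [1988].

## 2 Fixed Design Regression

For a penalty $f$ and a matrix $Q\succeq0$, define

$$S(f,Q):=\mathbb E\sup_\theta e^{\theta^\top Z_Q-\frac12\theta^\top Q\theta-f(\theta)}=(2\pi)^{-d/2}\int\sup_\theta e^{-\frac12\|u-Q^{1/2}\theta\|^2-f(\theta)}\,du,\tag{2}$$

so that $\Gamma=\ln S$. We use two elementary properties.

*Finite approximation.* The supremum over $\theta$ is unchanged if it is restricted to a countable dense subset of the graph of $f$. By monotone convergence, $S(f,Q)$ is the supremum of its values over restrictions of $f$ to finite sets.

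*Monotonicity.* Write $Z_{Q+Q'}$ as an independent sum $Z_Q+Z_{Q'}$, and move the expectation over $Z_{Q'}$ inside the supremum. This gives

$$S(f,Q+Q')\ge S(f,Q)\ge S(f,0)=e^{-\inf f}\qquad\text{for }Q,Q'\succeq0.\tag{3}$$

Let $s_t:=\sum_{i\le t}y_ix_i$ and $\Pi_t:=\sum_{i\le t}x_ix_i^\top$.

**Lemma 1.** *With the labels drawn as independent uniform signs, every design satisfies*

$$\operatorname{Val}(x_1^T)\ge\ln\mathbb E\sup_\theta\exp\Big(\theta^\top s_T-\tfrac12\theta^\top\Pi_T\theta-\psi(\theta)\Big).$$

*Hence $\liminf\operatorname{Val}(x_1^T)\ge\Gamma(\psi,\Sigma)$ along any sequence of designs with $\Pi_T\to\Sigma$ and $\max_t\|x_t\|\to0$.*

*Proof.* Both losses satisfy $\ln\cosh a\le\kappa(a)\le a^2/2$. By the first inequality,

$$M_t:=\exp\Big(-\sum_{i\le t}\ell(\hat y_i,y_i)\Big)$$

is a supermartingale for any strategy. If the regret is always at most $r$, the second inequality gives

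$$e^rM_T\ge e^{-\inf L_T}\ge\sup_\theta\exp\Big(\theta^\top s_T-\tfrac12\theta^\top\Pi_T\theta-\psi(\theta)\Big).\tag{4}$$

Taking expectations proves the first claim. For the second, $(s_T,\Pi_T)$ converges in law to $(Z_\Sigma,\Sigma)$ by the Lindeberg–Feller theorem. The right side of (4) is nonnegative and lower semicontinuous in $(s_T,\Pi_T)$, so the portmanteau theorem applies. □

We will apply this to a design $\mathcal D_n(\Sigma)$ of length $nd$. Let $v_1,\dots,v_d$ be the columns of $\Sigma^{1/2}$, and let $\alpha_n:=(1+n^{-1/2})^{-1/2}$. The design plays each vector $\alpha_nv_i/\sqrt n$ exactly $n$ times, so its Gram matrix is $\alpha_n^2\Sigma$.

## 3 The Forward Recursion

The learner treats the remaining budget as the covariance of Gaussian noise that stands in for the future. Each label uses up some of that noise, and the recursion records how much. For a standard normal $Z$, define

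$$\omega(\sigma):=\sqrt{\pi/2}\;\mathbb E|1+\sigma Z|,\qquad\sigma\ge0.$$

This function is continuous and increases strictly from $\sqrt{\pi/2}$ to infinity.

Given $\Sigma_{t-1}\succeq0$ and $x_t\ne0$, let $\tau_t\ge0$ be the largest number with $\Sigma_{t-1}\succeq\tau_t^2x_tx_t^\top$. For invertible $\Sigma_{t-1}$, this means $\tau_t^{-2}=x_t^\top\Sigma_{t-1}^{-1}x_t$. Call $x_t$ *affordable* if $\tau_t^2\ge\pi/2$, and in that case set

$$\sigma_t:=\omega^{-1}(\tau_t),\qquad c_t:=\tau_t^2-\sigma_t^2,\qquad\Sigma_t:=\Sigma_{t-1}-c_tx_tx_t^\top\succeq0.\tag{5}$$

The zero vector is affordable and leaves the budget unchanged. The set $\mathcal A(\Sigma)$ consists of the finite sequences that are affordable at every step, starting from $\Sigma_0=\Sigma$.

Our strategy predicts

$$\hat y_t=\frac12\ln\frac{S_t(1)}{S_t(-1)},\qquad\text{where}\quad S_t(y):=S\big(L_{t-1}+\ell(x_t^\top\,\cdot\,,y),\ \Sigma_t\big).\tag{FS}$$

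For the square loss, this prediction is clipped to $[-1,1]$. The next lemma explains the choice of $\omega$.

**Lemma 2.** *Let $\sigma\ge0$ and $\tau=\omega(\sigma)$. Let $y\in\{-1,1\}$ have mean $b$ and be independent of $Z$, and put $X=y-b+\sigma Z$. Then $\mathbb Eg(X)\le\mathbb Eg(\tau Z)$ for every convex $g$. Moreover, for every event $A$,*

$$\big|\mathbb E[X\mathbf 1_A]\big|\le\tau\,\varphi\big(\Phi^{-1}(\mathbb P(A))\big).\tag{6}$$

*Proof.* Both variables are centered, so the first claim is equivalent to $\mathbb E|X-k|\le\mathbb E|\tau Z-k|$ for all real $k$. By continuity we may assume $\sigma>0$.

*Reduction to one variable.* Let $N(a):=\mathbb E|a+\sigma Z|$, and set

$$C(a):=\frac{N(a+1)+N(a-1)}2,\qquad D(a):=\frac{N(a+1)-N(a-1)}2 .$$

Let $U$ be uniform on $[-1,1]$ and independent of $Z$. Let $F$ and $f$ be the distribution function and density of $U+\sigma Z$, and put $z(a):=\Phi^{-1}(F(a))$. Since $N'(a)=2\Phi(a/\sigma)-1$, we have $D=2F-1$. With $a=-b-k$,

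$$\mathbb E|X-k|=C(a)+bD(a)=C(a)-aD(a)-kD(a),$$

$$\mathbb E|\tau Z-k|\ge\mathbb E\big[(\tau Z-k)\operatorname{sign}(Z+z(a))\big]=2\tau\varphi(z(a))-kD(a).$$

It therefore suffices to show that

$$G(a):=2\tau\varphi(z(a))-C(a)+aD(a)\ge0 .$$

The function $G$ is even and tends to zero at infinity. The definition of $\omega$ says exactly that $G(0)=0$.

Let $\mu(a):=\mathbb E[U\mid U+\sigma Z=a]$, which is nonnegative for $a>0$. Integration by parts gives

$$C'(a)-D(a)=\tfrac12\int_{-1}^1uN''(a+u)\,du=-2\mu(a)f(a).$$

Together with $D'=2f$ and $\varphi(z)z'=f$, this yields

$$G'(a)=2f(a)\big(a+\mu(a)-\tau z(a)\big).$$

We show that, on $(0,\infty)$, the ratio $\mu(a)/a$ is nonincreasing and $z(a)/a$ is nondecreasing. Then $G'$ changes sign at most once there, from positive to negative. Since $G(0)=G(\infty)=0$, this gives $G\ge0$.

*The first ratio.* Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density and let $\lambda=a/\sigma^2$. Direct calculation gives

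$$f(a)=\varphi_\sigma(a)\int_0^1\cosh(\lambda u)e^{-u^2/2\sigma^2}du,\qquad f'(a)=-\varphi_\sigma(a)e^{-1/2\sigma^2}\sinh\lambda .$$

Differentiating the convolution that defines $f$ also gives $-f'(a)/f(a)=(a-\mu(a))/\sigma^2$. Hence

$$1-\frac{\mu(a)}a=e^{-1/2\sigma^2}\,\frac{\int_0^1\cosh(\lambda u)\,du}{\int_0^1\cosh(\lambda u)\,e^{-u^2/2\sigma^2}du}.$$

The densities proportional to $\cosh(\lambda u)$ on $[0,1]$ have increasing likelihood ratio in $\lambda>0$. The mean of the decreasing function $e^{-u^2/2\sigma^2}$ under them therefore decreases. So $1-\mu(a)/a$ increases.

*The second ratio.* Fix $a_0>0$, and let $\nu=a_0/z(a_0)$ and $H(a)=F(a)-\Phi(a/\nu)$. Then $H(0)=H(a_0)=H(\infty)=0$. We have

$$\frac{d}{da}\ln\frac{f(a)}{\varphi_\nu(a)}=a\left(\frac1{\nu^2}-\frac{1-\mu(a)/a}{\sigma^2}\right),$$

so $f/\varphi_\nu$ is unimodal on $(0,\infty)$.

Suppose that $H(a_1)>0$ for some $a_1\in(0,a_0)$. Then $f/\varphi_\nu$ exceeds $1$ somewhere before $a_1$ and is below $1$ somewhere in $(a_1,a_0)$. By unimodality it stays below $1$ afterwards, which contradicts $H(a_0)=H(\infty)$. Thus $H\le0$ on $(0,a_0)$, which means $z(a)/a\le z(a_0)/a_0$ there. This proves the first claim.

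For (6), we may assume $0<\mathbb P(A)<1$. With $k=-\tau\Phi^{-1}(\mathbb P(A))$,

$$\mathbb E[X\mathbf 1_A]\le\mathbb E(X-k)_++k\,\mathbb P(A)\le\mathbb E(\tau Z-k)_++k\,\mathbb P(A)=\tau\varphi(k/\tau).$$

The same bound holds for $-X$. □

We can now compare our budget with an ordinary Gram matrix constraint. For $0<h\le1$, let

$$\mathcal G_h(\Sigma):=\{x_1^T:\ T\ge1,\ \Pi_T\preceq\Sigma,\ \text{and }x_tx_t^\top\preceq h\Sigma\text{ for all }t\}.$$

The parameter $h$ bounds the leverage of a single covariate relative to $\Sigma$. When $h=1$, the last condition is implied by $\Pi_T\preceq\Sigma$.

**Lemma 3.** *The charges satisfy $1\le c_t\le\min\{\pi/2,\ 1+1/(4\sigma_t^2)\}$. With $\lambda_h:=\min\{\pi/2,\ 1+\sqrt h\}$,*

$$\mathcal A(\Sigma)\subseteq\mathcal G_1(\Sigma)\qquad\text{and}\qquad\mathcal G_h(\Sigma)\subseteq\mathcal A(\lambda_h\Sigma).$$

*In particular, $\mathcal D_n(\Sigma)\in\mathcal A(\Sigma)$.*

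*Proof.* Lemma 2 with $b=0$ and $g(u)=u^2$ gives $c_t\ge1$, and hence the first inclusion.

Let $Z'$ be an independent standard normal. Since $\mathbb E[\sqrt{\pi/2}\,Z'\mid\operatorname{sign}Z']=\operatorname{sign}Z'$, Jensen's inequality gives $\mathbb E|1+\sigma Z|\le\mathbb E|\sqrt{\pi/2}\,Z'+\sigma Z|$. That is, $\omega(\sigma)^2\le\sigma^2+\pi/2$.

The function $N$ from the last proof has $N(0)=\sigma\sqrt{2/\pi}$, $N'(0)=0$ and $N''\le\sqrt{2/\pi}/\sigma$. Thus $\omega(\sigma)\le\sigma+1/(2\sigma)$, which gives the other bound on $c_t$.

Now take $x_1^T\in\mathcal G_h(\Sigma)$. Starting from the budget $\frac\pi2\Sigma$, induction gives $\Sigma_{t-1}\succeq\frac\pi2(\Sigma-\Pi_{t-1})\succeq\frac\pi2x_tx_t^\top$, so every $x_t$ is affordable.

Start instead from $(1+2\eta)\Sigma$, where $\eta=\sqrt h/2$, and put $\bar\sigma^2=1/(4\eta)=\eta/h$. If all charges before round $t$ are at most $1+\eta$, then

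$$\Sigma_{t-1}\succeq\eta\Sigma+(1+\eta)(\Sigma-\Pi_{t-1})\succeq(\bar\sigma^2+1+\eta)\,x_tx_t^\top\succeq\omega(\bar\sigma)^2x_tx_t^\top .$$

So $x_t$ is affordable, $\sigma_t\ge\bar\sigma$, and $c_t\le1+\eta$, which continues the induction. The last claim follows because $\mathcal D_n(\Sigma)\in\mathcal G_{1/n}(\alpha_n^2\Sigma)$. □

## 4 Minimax Optimality

**Theorem 1.** *Consider the game in Figure 1 with the square or logistic loss. For every penalty $\psi$ and every $\Sigma\succeq0$,*

$$\operatorname{Val}(\mathcal A(\Sigma))=\sup_T\sup_{x_1^T\in\mathcal A(\Sigma)}\operatorname{Val}(x_1^T)=\Gamma(\psi,\Sigma).$$

*When this value is finite, (FS) is well defined and horizon-independent minimax over $\mathcal A(\Sigma)$.*

We will show that the learner's cumulative loss plus $\ln S(L_t,\Sigma_t)$ never increases. Lemma 2 does not give this directly, because the charge alters both the noise and the quadratic term in (2). Instead we compare two statistical experiments.

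### 4.1 Exchanging a Label for Gaussian Noise

For a fixed $\beta\in\mathbb R$, define distributions on $\{-1,1\}$ by

$$q_m(y):=\frac{e^{(m+\beta)y}}{2\cosh(m+\beta)},\qquad m\in\mathbb R.$$

**Lemma 4.** *Let $x_t\ne0$ be affordable. For every penalty $f$ and every $\beta$,*

$$\sum_{y=\pm1}S\big(\theta\mapsto f(\theta)-\ln q_{\theta^\top x_t}(y),\ \Sigma_t\big)\le S(f,\Sigma_{t-1}).$$

*Proof.* By finite approximation, we may assume that $f$ is finite at only finitely many points. Write $x,\sigma,\tau$ for $x_t,\sigma_t,\tau_t$. For $Q=\Sigma_{t-1}-\tau^2xx^\top\succeq0$, we have

$$\Sigma_{t-1}=Q+\tau^2xx^\top,\qquad\Sigma_t=Q+\sigma^2xx^\top .$$

Represent the two Gaussian vectors as $Z_Q+\tau Zx$ and $Z_Q+\sigma Zx$. Condition on $Z_Q$, and maximize first over the $\theta$ that share a value of $m=\theta^\top x$. It remains to prove, for $m_1<\dots<m_n$ and weights $w_i>0$, that

$$\sum_y\mathbb E\max_iw_i\,q_{m_i}(y)\,e^{\sigma m_iZ-\sigma^2m_i^2/2}\le\int\max_iw_i\,\varphi(u-\tau m_i)\,du.\tag{7}$$

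Both sides are continuous in $\sigma$, so assume $\sigma>0$.

Under $\mathbb P_m$, let $y\sim q_m$ and $V\sim N(\sigma^2m,\sigma^2)$ be independent, with joint density $p_m$. The left side of (7) is $\sum_y\int\max_iw_ip_{m_i}(y,v)\,dv$.

The $p_m$ form an exponential family with natural parameter $m$ and sufficient statistic $\zeta=y+V$. The maximizing index can therefore be chosen as a nondecreasing function of $\zeta$. So there are thresholds $-\infty=\zeta_0\le\dots\le\zeta_n=\infty$ for which the left side of (7) equals

$$\sum_iw_i\big(H_i(m_i)-H_{i-1}(m_i)\big),\qquad H_i(m):=\mathbb P_m(\zeta\le\zeta_i).$$

For finite $\zeta_i$, we have $0<H_i<1$ and

$$H_i'(m)=\mathbb E_m\big[(\zeta-\mathbb E_m\zeta)\,\mathbf 1\{\zeta\le\zeta_i\}\big].$$

Under $\mathbb P_m$, the variable $\zeta-\mathbb E_m\zeta$ has the form of $X$ in Lemma 2. By (6), the function $\Phi^{-1}(H_i(m))$ is $\tau$-Lipschitz in $m$. Thus

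$$u_i(m):=\tau m+\Phi^{-1}(H_i(m))$$

is nondecreasing in $m$. This also holds for infinite thresholds, where $u_i$ is identically $\pm\infty$.

Since $u_{i-1}(m_i)\le u_i(m_i)\le u_i(m_{i+1})$, the intervals $I_i:=(u_{i-1}(m_i),u_i(m_i))$ are disjoint. The distribution $N(\tau m_i,1)$ gives $I_i$ mass $H_i(m_i)-H_{i-1}(m_i)$. The left side of (7) is therefore $\sum_i\int_{I_i}w_i\varphi(u-\tau m_i)\,du$, which is at most the right side. □

### 4.2 The Value of the Game

*Proof of Theorem 1.* Lemma 3 puts $\mathcal D_n(\Sigma)$ in $\mathcal A(\Sigma)$. By Lemma 1, the supremum of the fixed-design values is therefore at least $\Gamma(\psi,\Sigma)$. This supremum is at most $\operatorname{Val}(\mathcal A(\Sigma))$. It remains to show that (FS) has regret at most $\Gamma(\psi,\Sigma)$ when that is finite.

Suppose that $S(L_{t-1},\Sigma_{t-1})<\infty$ and $x_t\ne0$. Take any $a$ with $|\kappa'(a)|<1$, and let $p_a$ be the distribution on $\{-1,1\}$ with mean $\kappa'(a)$. For every $m$,

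$$\sum_{y=\pm1}p_a(y)\,e^{\ell(a,y)-\ell(m,y)}\le1.\tag{8}$$

For the logistic loss this is an equality. For the square loss the exponent is $(m-a)(y-a)-(m-a)^2/2$, so (8) is Hoeffding's lemma.

The two summands in (8) have ratio $e^{2(m+\beta)}$, where $\beta=\frac12\ln\frac{p_a(1)}{p_a(-1)}-a$. Each summand is therefore at most the corresponding $q_m(y)$. Lemma 4 gives

$$\sum_{y=\pm1}p_a(y)\,e^{\ell(a,y)}S_t(y)\le S(L_{t-1},\Sigma_{t-1}).\tag{9}$$

Taking $a=0$ shows that the positive numbers $S_t(\pm1)$ are finite, so $\hat y_t$ is well defined. For the square loss, (9) extends to $a=\pm1$ by continuity.

Now take $a=\hat y_t$. If there was no clipping, the two numbers $e^{\ell(a,\pm1)}S_t(\pm1)$ are equal. If there was clipping, $p_a$ puts all its mass on the larger one. In either case,

$$e^{\ell(\hat y_t,y)}S_t(y)\le S(L_{t-1},\Sigma_{t-1})\tag{10}$$

for $y=\pm1$. The left side is an expectation of a supremum of exponentials of affine functions of $y$. It is therefore convex in $y$, and (10) holds on all of $[-1,1]$. If $x_t=0$, then $\hat y_t=0$ and (10) is an equality.

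Since $S_t(y_t)=S(L_t,\Sigma_t)$, we can multiply (10) over the rounds. Using (3), we obtain, whenever the adversary stops,

$$\mathcal R_T\le\sum_{t=1}^T\ell(\hat y_t,y_t)+\ln S(L_T,\Sigma_T)\le\Gamma(\psi,\Sigma).\qquad\square$$

No continuation condition was needed. By (3), unused budget can only raise the potential, so the bound holds at every stopping time.

**The Necessity of the Charges** It is natural to try charging only $x_tx_t^\top$. The next result shows that the charge in (5) is the smallest multiple of $x_tx_t^\top$ for which (1) holds for all classes.

**Theorem 2.** *Let $\Sigma\succeq0$, $x\ne0$ and $\Sigma'=\Sigma-c\,xx^\top\succeq0$. Let $\mathcal X$ consist of $x$ followed by any sequence in $\mathcal A(\Sigma')$. If $\operatorname{Val}(\mathcal X)\le\Gamma(\Theta,\Sigma)$ for every two-point class $\Theta$, then $x$ is affordable from $\Sigma$ and $c$ is at least the charge in (5).*

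*Proof.* Let $u$ minimize $u^\top\Sigma u$ subject to $u^\top x=1$. The minimum is the number $\tau^2$ used in (5). Put $\sigma'=\sqrt{u^\top\Sigma'u}=\sqrt{\tau^2-c}$ and $\Theta=\{\pm\delta u\}$.

Apply Lemma 1 to $x$ followed by $\mathcal D_n(\Sigma')$, and let $n\to\infty$. With $\varepsilon$ a uniform sign, Jensen's inequality gives

$$\operatorname{Val}(\mathcal X)\ge\ln\mathbb E\,e^{\delta|\varepsilon+\sigma'Z|-\delta^2(1+\sigma'^2)/2}\ge\delta\sqrt{2/\pi}\;\omega(\sigma')-O(\delta^2).$$

On the other hand, $\Gamma(\Theta,\Sigma)=\ln(2\Phi(\delta\tau))=\delta\sqrt{2/\pi}\,\tau+O(\delta^2)$. Letting $\delta\to0$ gives $\omega(\sigma')\le\tau$. So $\tau^2\ge\pi/2$ and $c\ge\tau^2-\omega^{-1}(\tau)^2$. □

## 5 Expanding the Game

### 5.1 Gram Matrix Constraints and Finite Horizons

We first bound the effect of enlarging the budget. Mourtada [2023, Section 5.3] studies dilations of this functional; we include a proof of the form that we need.

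**Lemma 5.** *For every class $\Theta$ and every $\lambda\ge1$, we have $\Gamma(\Theta,\lambda\Sigma)\le\sqrt\lambda\,\Gamma(\Theta,\Sigma)$.*

*Proof.* We may assume that $K=\Sigma^{1/2}\Theta$ is finite. Let $\gamma(r)=\Gamma(\Theta,r^2\Sigma)$. Let $p$ be the density proportional to $\exp(-\frac12\operatorname{dist}(u,rK)^2)$, and put $J=\mathbb E_p\operatorname{dist}(u,rK)^2$. Substituting $u=rv$ in (2) and differentiating gives

$$r\gamma'(r)=d-J.\tag{11}$$

The Fisher information $\mathbb E_p\|\nabla\ln p\|^2$ equals $J$, and the differential entropy of $p$ is $\gamma(r)+\frac d2\ln2\pi+\frac J2$. By Stam's [1959] inequality, which is the Euclidean form of the Gaussian logarithmic Sobolev inequality, the entropy is at least

$$\frac d2\ln\frac{2\pi ed}J\ge\frac d2\ln2\pi+d-\frac J2 .$$

Hence $\gamma(r)\ge d-J=r\gamma'(r)$, so $\gamma(r)/r$ is nonincreasing. □

**Theorem 3.** *For the square or logistic loss, every class $\Theta$, every $\Sigma\succeq0$ and every $h\in(0,1]$,*

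$$\Gamma(\Theta,\Sigma)\le\operatorname{Val}(\mathcal G_h(\Sigma))\le\sqrt{\min\{\pi/2,\ 1+\sqrt h\}}\ \,\Gamma(\Theta,\Sigma).$$

*When finite, the upper bound is guaranteed by (FS) with budget $\lambda_h\Sigma$. For $h=1$, the constant $\sqrt{\pi/2}$ cannot be lowered.*

*Proof.* The lower bound follows from Lemma 1, since $\mathcal D_n(\Sigma)\in\mathcal G_h(\Sigma)$ for $n\ge1/h$. The upper bound combines Lemma 3, Theorem 1 and Lemma 5.

For sharpness, take $d=1$, $\Sigma=1$ and $\Theta=\{\pm\delta\}$. By Lemma 1, the single covariate $x_1=1$ forces regret at least $\delta-\delta^2/2$. As $\delta\to0$, we have $\Gamma=\ln(2\Phi(\delta))\sim\delta\sqrt{2/\pi}$. □

So the ratio of the value to $\Gamma$ tends to one as $h\to0$, uniformly over classes and dimensions. We next show that a design of polynomial length comes close to the supremum in Theorem 1.

**Theorem 4.** *Consider the square or logistic loss. If $\theta^\top\Sigma\theta\le R^2$ for all $\theta\in\Theta$, then the design $\mathcal D_n(\Sigma)$, of length $nd$, satisfies*

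$$\Gamma(\Theta,\Sigma)-\frac{R(4d+R^2)}{\sqrt n}\le\operatorname{Val}(\mathcal D_n(\Sigma))\le\Gamma(\Theta,\Sigma).$$

*Proof.* The upper bound follows from Theorem 1. For the lower bound, we may assume that $K=\Sigma^{1/2}\Theta$ is finite. Let $F(u)=\max_{k\in K}e^{k^\top u-\|k\|^2/2}$, so that $\ln F$ is $R$-Lipschitz. Lemma 1 bounds the value below by $\ln\mathbb EF(\alpha_nY)$, where the coordinates of $Y$ are independent sums of $n$ uniform signs, divided by $\sqrt n$.

By Tusnády's lemma [Bretagnolle and Massart, 1989], we can write $Y$ as a function of a standard normal vector $u$, with $|Y_i-u_i|\le(2+u_i^2/4)/\sqrt n$. Since $1-\alpha_n\le1/(2\sqrt n)$,

$$\sqrt n\,\|\alpha_nY-u\|\le2\sqrt d+\|u\|^2/4+\|u\|/2\le3d+\|u\|^2/2 .$$

Tilting the law of $u$ by $F(u)$ gives the density $p$ from Lemma 5 with $r=1$. By Jensen's inequality,

$$\ln\mathbb EF(\alpha_nY)\ge\Gamma(\Theta,\Sigma)-R\,\mathbb E_p\|\alpha_nY-u\|.$$

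Finally, (3) and (11) give $J\le d$, so $\mathbb E_p\|u\|^2\le2R^2+2d$. □

### 5.2 Lipschitz Losses

The same recursion solves two games in which the loss has no curvature.

**Theorem 5.** *For the absolute loss $|\hat y-y|$ or the hinge loss $(1-y\hat y)_+$, with $y\in[-1,1]$, every penalty $\psi$ and every $\Sigma\succeq0$,*

$$\operatorname{Val}(\mathcal A(\Sigma))=\sup_T\sup_{x_1^T\in\mathcal A(\Sigma)}\operatorname{Val}(x_1^T)=\mathbb E\sup_\theta\big(\theta^\top Z_\Sigma-\psi(\theta)\big).$$

*Proof.* Let $W(s,Q):=\mathbb E\sup_\theta(\theta^\top(s+Z_Q)-\psi(\theta))$. For the upper bound, assume $W(0,\Sigma)<\infty$. Let $-g_t\in[-1,1]$ be a subgradient of the loss at $\hat y_t$, and put $r_t=\sum_{i\le t}g_ix_i$. Predict

$$\hat y_t=\tfrac12(W_+-W_-),\qquad W_\pm:=W(r_{t-1}\pm x_t,\Sigma_t).$$

Condition on $Z_Q$ as in Lemma 4, and apply Lemma 2 with $b=0$. This gives $\frac12(W_++W_-)\le W(r_{t-1},\Sigma_{t-1})$, so $W_\pm$ are finite. By convexity of $W$ in its first argument,

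$$W(r_t,\Sigma_t)-g_t\hat y_t\le\tfrac12(W_++W_-)\le W(r_{t-1},\Sigma_{t-1}).$$

Convexity of the loss and Jensen's inequality now give

$$\mathcal R_T\le\sup_\theta\big(\theta^\top r_T-\psi(\theta)\big)-\sum_tg_t\hat y_t\le W(r_T,\Sigma_T)-\sum_tg_t\hat y_t\le W(0,\Sigma).$$

For the lower bound, restrict $\psi$ to a finite set and play $\mathcal D_n(\Sigma)$ with uniform signs. Every prediction has expected loss at least $1$. For large $n$, each comparator has $|\theta^\top x_t|\le1$ and so has loss $1-y_t\theta^\top x_t$. The expected regret is thus at least $\mathbb E\max_\theta(\theta^\top s_T-\psi(\theta))$. This converges to its Gaussian counterpart, by the central limit theorem and boundedness in $L^2$. Taking the supremum over finite sets completes the proof. □

## 6 Regularized Leaders and Unknown Budgets

We return to the square and logistic losses. By (2), $S_t(y)$ is proportional to $\int e^{-E(u)}du$, where

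$$E(u):=\inf_\theta\Big\{L_{t-1}(\theta)+\ell(\theta^\top x_t,y)+\tfrac12\|u-\Sigma_t^{1/2}\theta\|^2\Big\}.$$

Each evaluation of $E$ is a follow-the-regularized-leader problem whose regularizer is given by the remaining budget. The strategy integrates over the center $u$ of that regularizer.

**Lemma 6.** *Let $\Theta$ be a convex body with $\theta^\top\Sigma\theta\le R^2$ on $\Theta$. For $\epsilon,\delta\in(0,1)$, a randomized implementation of (FS) has regret at most $\Gamma(\Theta,\Sigma)+\epsilon$ at all times, with probability at least $1-\delta$. In round $t$ it solves $\operatorname{poly}(d,R,t,1/\epsilon,\ln(1/\delta))$ convex programs of the form $E(u)$.*

*Proof.* The function $E$ is a partial minimum of a jointly convex function, so $e^{-E}$ is log-concave. It is maximized at $u^*=\Sigma_t^{1/2}\theta^*$, where $\theta^*$ minimizes the first two terms in the definition of $E$. Moreover,

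$$\tfrac12\big(\|u-u^*\|-2R\big)_+^2\le E(u)-E(u^*)\le\tfrac12\|u-u^*\|^2 .$$

These bounds give the inner and outer radii needed for log-concave integration. The algorithm of Lovász and Vempala [2006] then estimates $S_t(\pm1)$ to relative error $\epsilon'$, with failure probability $\delta'$, from $\operatorname{poly}(d,R,1/\epsilon',\ln(1/\delta'))$ evaluations.

Compute $\hat y_t$ to accuracy $\epsilon/(4t^2)$ with failure probability $\delta/(2t^2)$. The loss is $2$-Lipschitz on the range of the predictions, and $L_t$ and $\Sigma_t$ do not involve earlier predictions. The errors therefore add at most $\epsilon$ to the regret. □

For a class, Lemma 5 shows that overstating $\Sigma$ by a factor $\lambda$ multiplies the guarantee by at most $\sqrt\lambda$. Our last result determines when the learner can do without $\Sigma$ at no cost. It is in the spirit of the classification of horizon-independent exponential families by Bartlett et al. [2013].

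**Theorem 6.** *Consider the square or logistic loss. Let $\psi$ be lower semicontinuous, with $\Gamma(\psi,\lambda I)<\infty$ for all $\lambda>0$. The following are equivalent.*

1. *One strategy is minimax over $\mathcal A(\Sigma)$ for every $\Sigma\succeq0$.*
2. *One strategy is minimax over $\mathcal A(\lambda I)$ for every $\lambda>0$.*
3. *On some affine subspace, $\psi$ is a quadratic with positive definite Hessian, and it is infinite elsewhere.*

*In particular, no compact class with two or more points admits such a strategy.*

*Proof.* Clearly 1 implies 2.

*3 implies 1.* This is the Gaussian mixture argument of Vovk [2001] and Kakade and Ng [2004]. Up to an additive constant, $\psi(\theta_0+Cv)=\|v\|^2/2$ for $v\in\mathbb R^k$, where $v\mapsto\theta_0+Cv$ parameterizes the subspace. Then (2) gives $\Gamma(\psi,\Sigma)=\frac12\ln\det(I+C^\top\Sigma C)$.

Run (FS) with $S(f,\cdot)$ replaced by

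$$\bar S(f):=(2\pi)^{-k/2}\int e^{-f(\theta_0+Cv)}dv,$$

which does not involve $\Sigma$. Integrating (8) gives (9) for $\bar S$. Since $\bar S(\psi)=1$, the learner's total loss is at most $-\ln\bar S(L_T)$. As $\kappa''\le1$ and $\Pi_T\preceq\Sigma$, the Hessian of $L_T$ in $v$ is at most $I+C^\top\Sigma C$. Expanding about the minimizer gives $-\ln\bar S(L_T)\le\min L_T+\Gamma(\psi,\Sigma)$.

*2 implies 3.* Put $\Gamma_\lambda=\Gamma(\psi,\lambda I)$, and define

$$U(s,\lambda):=\sup_\theta\Big(\theta^\top s-\tfrac\lambda2\|\theta\|^2-\psi(\theta)\Big),\qquad P(s,\lambda):=e^{U(s,\lambda)-\Gamma_\lambda}.$$

By (3), $\psi$ is bounded below. So for $\lambda>0$ the supremum is attained, and $U$ is finite, jointly convex and continuous. For a standard Brownian motion $B$ in $\mathbb R^d$, we have $\mathbb EP(B_\lambda,\lambda)=1$.

Fix $\lambda<\lambda'$. Play $\mathcal D_n(\lambda I)$, ending at time $T$, and then $\mathcal D_n((\lambda'-\lambda)I)$, ending at time $T'$, with uniform signs. By Lemma 3, the first block lies in $\mathcal A(\lambda I)$ and the whole sequence lies in $\mathcal A(\lambda'I)$. For the strategy in condition 2, inequality (4) gives $M_T\ge P(s_T,\lambda)$ and $M_{T'}\ge P(s_{T'},\lambda')$. Since $M$ is a supermartingale, every continuous $\chi:\mathbb R^d\to[0,1]$ satisfies

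$$\mathbb E\big[\chi(s_T)P(s_T,\lambda)+(1-\chi(s_T))P(s_{T'},\lambda')\big]\le1 .$$

Let $n\to\infty$ and use the portmanteau theorem. We obtain

$$\mathbb E\big[\chi(B_\lambda)\big(P(B_\lambda,\lambda)-P(B_{\lambda'},\lambda')\big)\big]\le0 .$$

The left sides for $\chi$ and $1-\chi$ sum to zero, so equality holds. Therefore, for almost every $s$,

$$P(s,\lambda)=\mathbb E\,P(s+B_{\lambda'-\lambda},\lambda').$$

The right side is a Gaussian convolution of a nonnegative function, and it is finite almost everywhere for each $\lambda\in(0,\lambda')$. It is therefore finite and smooth on $\mathbb R^d\times(0,\lambda')$, and by continuity the identity holds everywhere. So $P$ is smooth and

$$\partial_\lambda P+\tfrac12\Delta_sP=0.\tag{12}$$

In particular, $U$ is smooth in $s$. Since $\Gamma_\lambda=U(0,\lambda)-\ln P(0,\lambda)$ is convex plus smooth, we can fix a $\lambda$ at which it is differentiable. If $\theta$ attains the supremum at $(s,\lambda)$, then $(\theta,-\|\theta\|^2/2)$ is a subgradient of $U$ there. Hence $\nabla_sU=\theta$ and $\partial_\lambda U=-\frac12\|\nabla_sU\|^2$. Substituting into (12) leaves

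$$\Delta_sU(s,\lambda)=2\,\frac{d\Gamma_\lambda}{d\lambda}\qquad\text{for all }s.$$

Every second directional derivative of $U(\cdot,\lambda)$ is thus harmonic. It is also nonnegative by convexity, so it is constant by Liouville's theorem. We conclude that $U(s,\lambda)=\frac12s^\top Qs+\theta_0^\top s+c$ for some $Q\succeq0$.

The maximizer at $s$ is $\theta=\theta_0+Qs$, and it satisfies $\psi(\theta)+\frac\lambda2\|\theta\|^2=\frac12s^\top Qs-c$. So $\psi$ is quadratic on $\theta_0+\operatorname{range}(Q)$. Off this subspace,

$$\psi(\theta)+\tfrac\lambda2\|\theta\|^2\ge\sup_s\big(\theta^\top s-U(s,\lambda)\big)=\infty .$$

Finally, $\psi$ is bounded below, so a Hessian that is not positive definite would make $\psi$ constant along a line. The integral (2) would then diverge, contrary to our assumption. □

## 7 Conclusion

With bounded labels and the budget recursion (5), online regression has an exact solution for every comparator class and penalty. The value is a Gaussian integral, and it does not decrease if the learner is told the horizon and the design. For every class, the same integral gives the square and logistic values under an ordinary Gram matrix constraint within a factor $\sqrt{\pi/2}$.

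The exact value under the ordinary constraint remains open, and Theorem 2 shows that it must reflect the effect of individual large covariates. Vector-valued labels are also open. Lemma 4 relies on ordering the comparators along a single covariate, so that case needs a different argument.

## References

J. Abernethy, P. L. Bartlett, R. Frongillo, and A. Wibisono. How to hedge an option against an adversary: Black–Scholes pricing is minimax optimal. *NIPS*, 2013.

K. Azoury and M. K. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 2001.

P. L. Bartlett, P. Grünwald, P. Harremoës, F. Hedayati, and W. Kotłowski. Horizon-independent optimal prediction with log-loss in exponential families. *COLT*, 2013.

P. L. Bartlett, W. M. Koolen, A. Malek, E. Takimoto, and M. K. Warmuth. Minimax fixed-design linear regression. *COLT*, 2015.

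J. Bretagnolle and P. Massart. Hungarian constructions from the nonasymptotic viewpoint. *Annals of Probability*, 1989.

F. Chen, J. Qian, A. Rakhlin, and N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.

D. J. Foster, A. Rakhlin, and K. Sridharan. Adaptive online learning. *NIPS*, 2015.

P. Gaillard, S. Gerchinovitz, M. Huard, and G. Stoltz. Uniform regret bounds over $\mathbb R^d$ for the sequential linear regression problem with the square loss. *ALT*, 2019.

P. Grünwald. *The Minimum Description Length Principle*. MIT Press, 2007.

S. M. Kakade and A. Y. Ng. Online bounds for Bayesian algorithms. *NIPS*, 2004.

E. L. Lehmann. Comparing location experiments. *Annals of Statistics*, 1988.

Z. Liu, I. Attias, and D. M. Roy. Sequential probability assignment with contexts: minimax regret, contextual Shtarkov sums, and contextual normalized maximum likelihood. *NeurIPS*, 2024.

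L. Lovász and S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. *FOCS*, 2006.

A. Malek and P. L. Bartlett. Horizon-independent minimax linear regression. *NeurIPS*, 2018.

H. B. McMahan and F. Orabona. Unconstrained online linear learning in Hilbert spaces: minimax algorithms and normal approximations. *COLT*, 2014.

J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.

J. Qian, A. Rakhlin, and N. Zhivotovskiy. Refined risk bounds for unbounded losses via transductive priors. arXiv:2410.21621, 2024.

A. Rakhlin, O. Shamir, and K. Sridharan. Relax and randomize: from value to algorithms. *NIPS*, 2012.

A. Rakhlin and K. Sridharan. Online non-parametric regression. *COLT*, 2014.

Y. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 1987.

A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 1959.

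V. Vovk. Competitive on-line statistics. *International Statistical Review*, 2001.
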